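# Multi-Objective Probabilistically Constrained Packing with Independent Columns: Sharp Limits on Approximating the Revenue–Risk Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear packing problems with continuous variables, a joint chance constraint with $r$ rows, and a reliability level chosen by the decision maker. The columns of the technology matrix are independent, nonnegative and finitely supported, and otherwise arbitrary. We give a deterministic polynomial-time algorithm that matches every reliability level $p\ge 1/2$ and loses a factor of at most $(1+o(1))\ln r/\ln\ln r$ in revenue. Improving the leading constant is NP-hard. We then find the rate at which risk can be exchanged for revenue. Let $h(\alpha)=\alpha\ln\alpha-\alpha+1$, let $\alpha>1$ be bounded away from $1$, and let $\beta$ exceed a constant. A fraction $1/\alpha$ of the best revenue at risk $\delta$ can be obtained at risk $\beta\delta<1$ if $\beta h(\alpha)\ge(1+\varepsilon)\ln(r/\delta)$, by a randomized algorithm polynomial in the input size and $1/\delta$. When $\beta\delta\to0$, the same task is NP-hard if $\beta h(\alpha)\le(1-\varepsilon)\ln r$. These bounds meet when $\delta=r^{-o(1)}$. The lower bounds already hold when each column is a fixed vector times a two-valued random factor.

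**Key words:** chance-constrained programming, variable reliability, random technology matrix, cut points, approximation algorithms, hardness of approximation

## 1 Introduction

This paper asks how much of the trade-off between revenue and reliability can be computed in polynomial time when many random inequalities must hold together. We consider the packing form of the multi-objective probabilistically constrained problem of Lejeune and Shen [16]:

$$\textbf{MOPCP}:\qquad \max\quad q^{\mathsf T}x+\eta(p) \tag{1}$$
$$\text{subject to}\quad \mathbb P(Tx\le d)\ge p \tag{2}$$
$$\underline p\le p\le 1,\qquad 0\le x\le \bar x. \tag{3}$$

Here $T$ is a random $r\times n$ matrix, $q\ge0$, $d>0$, and $\eta$ is nondecreasing and efficiently computable. **Throughout, the columns $T_1,\dots,T_n$ are independent and nonnegative.** Each column is given by a finite list of rational realizations and their probabilities. Entries within a column may be dependent. In particular, we cover the structure $T_{ij}=t_{ij}\xi_j$ of [16] with $t_{ij}\ge0$ and independent factors $\xi_j\ge0$. Deterministic packing constraints are treated as further rows of $T$.

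We scale the rows so that $d=\mathbf 1$. The *reliability* of $x$ is $\varphi(x)=\mathbb P(Tx\le\mathbf 1)$, and its *risk* is $1-\varphi(x)$. The efficient frontier is
$$R(\delta)=\max\{q^{\mathsf T}x:\ \varphi(x)\ge1-\delta,\ 0\le x\le\bar x\}.$$

Lejeune and Shen [16], building on Kogan and Lejeune [15], use binary variables to choose one *cut point* for each random factor. They then impose the inequalities at the upper corner of the resulting box. Their aim is to find the right balance of revenue and risk without enumerating the scenarios that may fail. The box condition is sufficient for (2), but Luedtke [19] showed that it is not necessary. Example 1 below shows that it can lose a factor of order $\sqrt n$ in revenue, even for independent factors. This leaves open what can be guaranteed, by cut points or by any other efficient method.

Approximation guarantees for independent coefficients have mostly concerned a single row with binary variables. Kleinberg, Rabani and Tardos [14] obtained a ratio $O(\log(1/\delta))$ for on-off sizes. Bhalgat, Goel and Khanna [2] and Li and Yuan [17] gave approximation schemes that relax both capacity and risk. De [5] avoided relaxing the capacity for several classes of distributions. For joint constraints, the convex approximations of Nemirovski and Shapiro [23] are safe but carry no general revenue guarantee. The closest work with many rows is that of Gupta, Kumar, Nagarajan and Shen [10], who select tasks of independent random sizes to minimize the expected maximum load. Ratios of order $\log r/\log\log r$ are familiar from randomized rounding [25]. Hardness of that order is known for integral routing under a quasi-polynomial complexity assumption [4]. To our knowledge, no matching bounds were known for (1)–(3).

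Our results concern the following task: *find a decision with revenue at least $R(\delta)/\alpha$ and risk at most $\beta\delta$.* With $h(\alpha)=\alpha\ln\alpha-\alpha+1$, we show in two regimes that the boundary between tractable and intractable is asymptotically
$$\beta\,h(\alpha)=\ln r. \tag{4}$$

The first regime allows no loss of reliability, so $\beta=1$, and covers every $\delta\le1/2$. Theorem 1 approximates this whole part of the frontier within $(1+o(1))\ln r/\ln\ln r$. The second regime has $\beta$ large, $\alpha$ bounded away from $1$, $\beta\delta\to0$ and $\delta=r^{-o(1)}$, and is treated in Theorem 2. In particular, any fixed fraction of the optimal revenue can be obtained at a logarithmic increase in risk. Theorem 3 gives the matching lower bounds, including their constants. Its instances have two-valued factors, and their difficulty lies in choosing the cut points.

Several ingredients are borrowed. Truncation and effective sizes come from [14], the first-passage argument from Hoffmann-Jørgensen [11], and derandomized rounding from [24]. Sparsification by averaging samples is due to [1, 18], and its tightness on random matrices is studied in [13]. Our reduction follows the pattern of the set cover reductions in [8, 20], with a hashing and greedy construction in the style of [22]. The new parts are relaxations that preserve the leading constants in (4) and a reduction that attains them.

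Section 2 develops the truncation at cut points. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bounds, and Section 6 concludes. Two technical lemmas are proved in the appendix.

## 2 Cut Points and Truncation

We write $\|\cdot\|$ for the maximum norm and $[m]=\{1,\dots,m\}$. Let $\sigma_j=\|T_j\|$. The *cut points* of column $j$ are the possible values of $\sigma_j$. In the model of [16], they are the values of $\xi_j$ up to scaling. Since $T\ge0$, decreasing $x$ never decreases $\varphi(x)$.

### 2.1 Sums of Truncated Columns

**Lemma 1.** Let $Y_1,\dots,Y_n$ be independent random vectors in $[0,1]^r$, and let $S=\|\sum_jY_j\|$. Suppose that $\mathbb P(S>1)\le\delta<1$. Then

(i) $\mathbb E(S-1)^+\le 2\delta/(1-\delta)$;

(ii) if $0<\delta\le1/2$ and $k=\delta^{-1/4}$, then $\mathbb E\,k^S\le4k$.

*Proof.* Consider the first index $j$ at which the partial sum has norm greater than $1$. That partial sum has norm at most $2$. The sum of the later terms is independent of the first $j$ terms, and its norm is at most $S$. Summing over $j$ gives
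$$\mathbb P(S>t+2)\le\delta\,\mathbb P(S>t),\qquad t\ge0. \tag{5}$$
Integration yields $\mathbb E(S-1)^+\le\delta+\delta\,\mathbb ES\le2\delta+\delta\,\mathbb E(S-1)^+$, which proves (i). Iterating (5) gives $\mathbb P(S>2m-1)\le\delta^m$ for $m\ge1$. Hence
$$\mathbb E\,k^S\le k+\sum_{m\ge1}k^{2m+1}\delta^m=\frac{k}{1-\sqrt\delta}\le4k. \qquad\square$$

### 2.2 What a Box Can Certify

**Example 1.** Take one row, $q=\mathbf 1$, $\underline p=1/2$, and $\bar x_j=1/(2\sqrt n)$. Let $T_j=1$ with probability $1/\sqrt n$, and $T_j=0$ otherwise. By Chebyshev's inequality, $\bar x$ has risk at most $1/\sqrt n$. Its revenue is $\sqrt n/2$. A box of probability at least $1/2$ has at most $\sqrt n\ln2$ cut points equal to zero. Imposing the row at its upper corner therefore limits the revenue to $1+(\ln 2)/2$.

The loss comes from using the corner of the box. Fix $p>0$. For a vector $c$ of cut points, let $F(c)=\mathbb P(\sigma\le c)$. If $F(c)\ge p$, put $\delta_c=1-p/F(c)$ and
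$$C(c)=\bigl\{0\le x\le\bar x:\ \mathrm{CVaR}_{\delta_c}\bigl(\|Tx\|\ \big|\ \sigma\le c\bigr)\le1\bigr\}.$$
Here $\mathrm{CVaR}_\delta(S)=\inf_t\{t+\mathbb E(S-t)^+/\delta\}$, and $\mathrm{CVaR}_0$ is the largest possible value. Each $C(c)$ is convex.

**Proposition 1.** Every point of $C(c)$ has reliability at least $p$. Conversely, if $0\le x\le\bar x$ and $\varphi(x)\ge p$, then $x/(1+2/p)\in C(c)$ for some $c$ with $F(c)\ge p$.

*Proof.* If $x\in C(c)$, its risk conditional on $\sigma\le c$ is at most $\delta_c$. Thus $\varphi(x)\ge F(c)(1-\delta_c)=p$.

For the converse, let $c_j$ be the largest cut point with $c_jx_j\le1$. The event $Tx\le\mathbf 1$ implies $\sigma\le c$. So $F(c)\ge p$, and the conditional risk of $x$ is at most $\delta_c$. Conditionally, the vectors $x_jT_j$ are independent and lie in $[0,1]^r$. Lemma 1(i) bounds the conditional CVaR by $1+2/(1-\delta_c)\le1+2/p$. Positive homogeneity completes the proof. $\square$

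For $p\ge1/2$, the right cut points thus reduce the problem to a convex one, within a factor of $5$ for any number of rows. What remains is to choose them.

### 2.3 Options

Fix $\delta\in(0,1/2]$, an accuracy $\gamma\in(0,1/4)$, and a number $W>0$. Put $H=-\ln(1-\delta)$. Variables with $q_j=0$ are set to zero.

**Definition 1.** An *option* for column $j$ is a pair $o=(j,s)$ such that
$$s=(1-\gamma)^tW/q_j\le\bar x_j\quad\text{for some integer } 0\le t\le\lceil\gamma^{-1}\ln(n/\gamma)\rceil,$$
and such that the *cap event* $E_o=\{s\sigma_j\le1\}$ has positive probability. Its revenue, hazard and truncated load are
$$q_o=q_js,\qquad H_o=-\ln\mathbb P(E_o),\qquad Y_o=sT_j\mathbf 1_{E_o}\in[0,1]^r.$$
A *selection* contains at most one option for each column.

Let $O_j$ be the set of options for column $j$. The fractional selections form the polytope
$$\mathcal Y=\Bigl\{y\ge0:\ \sum_{o\in O_j}y_o\le1\ \ (j\in[n]),\quad\sum_oH_oy_o\le H\Bigr\}.$$

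**Lemma 2.** Let $0\le x^*\le\bar x$ have risk at most $\delta$, and suppose that $\max_jq_jx_j^*\le W\le q^{\mathsf T}x^*$. There is a selection $O^*$ with revenue at least $(1-2\gamma)q^{\mathsf T}x^*$, total hazard at most $H$, and
$$\mathbb P\Bigl(\Bigl\|\sum_{o\in O^*}Y_o\Bigr\|>1\Bigr)\le\delta.$$

*Proof.* Round each $x_j^*$ down to the nearest level $s$ of Definition 1, or to zero if there is none. The coordinates rounded to zero carry revenue at most $\gamma W$ in total. The others shrink by a factor of at most $1-\gamma$. The event $Tx^*\le\mathbf 1$ implies all the selected cap events, which are independent. This gives the hazard bound. The last claim follows from $\sum_{o\in O^*}Y_o\le Tx^*$. $\square$

To choose $W$, we use *single-column solutions*. For a column $j$ and a cut point $c$, set $x_j=\min\{\bar x_j,1/c\}$, where $1/0=\infty$, and set all other variables to zero. This decision has certified reliability $\mathbb P(\sigma_j\le c)$. Let $W(\delta)$ be the largest revenue of a single-column solution with certified reliability at least $1-\delta$. Taking the largest cut point $c$ with $cx_j^*\le1$ shows that
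$$\max_jq_jx_j^*\le W(\delta)\le R(\delta)\quad\text{whenever } \varphi(x^*)\ge1-\delta. \tag{6}$$

## 3 Approximation with No Loss of Reliability

By adding zero rows, assume that $r\ge16$. In this section,
$$\gamma=\frac1{\max\{12,\lceil(\ln r/\ln\ln r)^{1/4}\rceil\}},\qquad L=\gamma^{-4},\qquad A=\bigl\lceil5+\log_L(2re^{3L})\bigr\rceil.$$
As $r\to\infty$, we have $\gamma\to0$, and both $L$ and $A$ equal $(1+o(1))\ln r/\ln\ln r$.

### 3.1 Fixed Reliability Level

**Lemma 3.** Given $\delta\in(0,1/2]$ and $W>0$, a deterministic polynomial-time procedure either stops without output or returns $0\le x\le\bar x$ with risk at most $(1-\gamma)\delta$. If some $0\le x^*\le\bar x$ has risk at most $\delta$ and satisfies
$$\max_jq_jx_j^*\le W\le q^{\mathsf T}x^*/L,$$
then the procedure returns a point, and $q^{\mathsf T}x\ge(1-9\gamma)q^{\mathsf T}x^*/A$.

*Proof.* Put $k=\max\{L,\delta^{-1/4}\}$ and $\nu=\ln L/\ln k\in(0,1]$. For each row $i$ and option $o$, define
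$$M_{io}=\mathbb E\,k^{Y_{io}},\qquad w_{io}=M_{io}^{\nu}-1.$$
Discard the options with $H_o>\gamma^3H$, and solve the linear program
$$z=\max\Bigl\{\sum_oq_oy_o:\ y\in\mathcal Y,\quad\sum_ow_{io}y_o\le3L\ \ (i\in[r])\Bigr\}. \tag{7}$$
Stop if $z=0$.

*(i) Value of the relaxation.* Suppose that $x^*$ is as in the statement, and take $O^*$ from Lemma 2. We check the row constraints of (7).

If $k=L$, convexity gives $w_{io}\le L\,\mathbb EY_{io}$. Lemma 1(i) gives $\sum_{o\in O^*}\mathbb EY_{io}\le3$.

If $k>L$, let $b_{io}=\log_kM_{io}\in[0,1]$. Then $w_{io}=L^{b_{io}}-1\le Lb_{io}$. Independence and Lemma 1(ii) give $\sum_{o\in O^*}b_{io}\le\log_k(4k)\le2$.

The row constraints therefore hold in both cases. Fewer than $\gamma^{-3}$ options of $O^*$ were discarded, and each has revenue at most $W\le\gamma^4q^{\mathsf T}x^*$. Hence
$$z\ge(1-3\gamma)q^{\mathsf T}x^*,\qquad W\le2\gamma^4z. \tag{8}$$

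*(ii) Rounding.* Let $y$ solve (7). Independently for each column $j$, choose option $o\in O_j$ with probability $(1-5\gamma)y_o$, and choose nothing with the remaining probability. Let $\widehat H$ and $\widehat Q$ be the hazard and revenue of the resulting selection $O$. Put
$$\Phi=\sum_{i=1}^r\prod_{o\in O}(1+w_{io}).$$
Then $\operatorname{Var}\widehat H\le\gamma^3H^2$, $\operatorname{Var}\widehat Q\le Wz$, and $\mathbb E\Phi\le re^{3L}$. Consider
$$\Psi=\Bigl(\frac{\widehat H-\mathbb E\widehat H}{\gamma H}\Bigr)^2+\Bigl(\frac{\widehat Q-\mathbb E\widehat Q}{\gamma z}\Bigr)^2+\frac{\Phi}{2re^{3L}}.$$
Under (8), $\mathbb E\Psi\le\gamma+2\gamma^2+1/2<1$. If $\mathbb E\Psi\ge1$, the procedure stops.

Conditional expectations of $\Psi$, given the choices for some columns, are explicit sums and products. We fix the columns one at a time without increasing this expectation. The final selection has $\Psi<1$, and so
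$$\widehat H\le(1-4\gamma)H,\qquad\widehat Q\ge(1-6\gamma)z,\qquad\Phi\le2re^{3L}.$$
Return $x_j=s/A$ for $(j,s)\in O$, and $x_j=0$ for the other columns. The revenue bound follows from (8).

*(iii) Risk.* The selected cap events all hold with probability at least
$$(1-\delta)^{1-4\gamma}\ge(1-\delta)(1+4\gamma\delta)\ge1-(1-2\gamma)\delta.$$
When they hold, $Tx=A^{-1}\sum_{o\in O}Y_o$. By Markov's inequality, $\nu\le1$ and $k^\nu=L$,
$$\mathbb P\Bigl(\Bigl\|\sum_{o\in O}Y_o\Bigr\|>A\Bigr)\le k^{-A}\sum_i\prod_{o\in O}M_{io}\le\bigl(L^{-A}\Phi\bigr)^{1/\nu}\le k^{-5}\le\gamma^4\delta.$$
The total risk is at most $(1-2\gamma+\gamma^4)\delta<(1-\gamma)\delta$.

Logarithms and powers are computed to polynomially many bits, and the bounds in (7) are relaxed by the rounding error. The slack in the inequalities above absorbs these errors. $\square$

### 3.2 Variable Reliability Level

**Theorem 1.** There are a function $\alpha^*(r)=(1+o(1))\ln r/\ln\ln r$ and a deterministic polynomial-time algorithm with the following property. The algorithm outputs a list of pairs $(x,p)$ with $0\le x\le\bar x$ and $\varphi(x)\ge p$. For every $0\le x^*\le\bar x$ with $\varphi(x^*)\ge1/2$, some listed pair satisfies
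$$p\ge\varphi(x^*),\qquad q^{\mathsf T}x\ge q^{\mathsf T}x^*/\alpha^*(r).$$

*Proof.* Let $\alpha^*(r)=\max\{L,A/(1-9\gamma)\}$. Let $\delta_{\min}$ be the product over all columns of the smallest probability of a realization. Every positive risk is at least $\delta_{\min}$, and $\ln(1/\delta_{\min})$ is polynomial in the input size. The list has three parts.

1. It contains an optimal decision of risk zero, with $p=1$. By independence, this is found by a linear program in which each entry of $T$ takes its largest value.
2. It contains all single-column solutions, with their certified reliabilities.
3. It contains the outputs of Lemma 3, with $p=1-(1-\gamma)\delta$. Here $\delta$ ranges over the numbers $\frac12(1-\gamma)^t\ge\delta_{\min}$, $t=0,1,\dots$, and $W$ ranges over the positive revenues of single-column solutions.

Let $\delta^*=1-\varphi(x^*)$. If $\delta^*=0$, use the first part. If $q^{\mathsf T}x^*\le LW(\delta^*)$, use the second. Otherwise, choose a grid value $\delta$ with $(1-\gamma)\delta\le\delta^*\le\delta$. By (6), Lemma 3 applies with $W=W(\delta^*)$ and gives the required pair. $\square$

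Suppose that $\underline p\ge1/2$ and that $(x^*,p^*)$ is optimal for **MOPCP**. The best listed pair with $p\ge\underline p$ is feasible and has objective value at least
$$q^{\mathsf T}x^*/\alpha^*(r)+\eta(p^*).$$
The same list serves every $\eta$, and hence every scalarization parameter.

## 4 Exchanging Risk for Revenue

The next lemma, proved in Appendix A, collects the facts about $h$ that we need.

**Lemma 4.** Let $\alpha_0>1$.

(i) For every $\varepsilon>0$ there is $\kappa>0$ such that $h((1+\kappa)\alpha)\le(1+\varepsilon)h(\alpha)$ for all $\alpha\ge\alpha_0$. Moreover, $\alpha\ln(2\alpha)=O(h(\alpha))$ on this range.

(ii) The function $y\mapsto1/h(1/y)$ is an increasing convex bijection from $(0,1)$ to $(0,\infty)$.

When $\alpha$ is bounded, a constant-factor relaxation such as (7) is too weak. We use Lemma 1(i) instead, which converts a small excess load into a constant factor in risk.

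**Theorem 2.** For every $\alpha_0>1$ and $\varepsilon>0$ there is a constant $\beta_0$ such that the following holds. Let $\alpha\ge\alpha_0$, $\beta\ge\beta_0$ and $0<\delta<1/\beta$ satisfy
$$\beta h(\alpha)\ge(1+\varepsilon)\ln(r/\delta).$$
A randomized algorithm, running in time polynomial in the input size and $1/\delta$, returns with probability at least $2/3$ a decision $0\le x\le\bar x$ with
$$q^{\mathsf T}x\ge R(\delta)/\alpha,\qquad\varphi(x)\ge1-\beta\delta.$$

*Proof.* By Lemma 4(i), we can fix a small $\gamma>0$ such that $(1-4\gamma)\alpha_0>1$ and
$$(1-5\gamma)\,h((1-4\gamma)\alpha)\ge h(\alpha)/(1+\varepsilon)\qquad(\alpha\ge\alpha_0).$$
Put $m=\lfloor(1-4\gamma)\beta\rfloor$. For large $\beta_0$, we have $\delta\le1/2$, $H\le(1+\gamma)\delta$ and $m\ge(1-5\gamma)\beta$. In particular,
$$m\,h((1-4\gamma)\alpha)\ge\ln(r/\delta). \tag{9}$$
If $W(\delta)=0$, return zero. Otherwise form the options with $W=W(\delta)$, and discard those with $H_o>H$.

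*(i) Relaxation.* For $y\in\mathcal Y$, let
$$Z(y)=\sum_oy_oY_o,\qquad G(y)=\mathbb E(\|Z(y)\|-1)^+.$$
The integrand lies in $[0,n]$ and is $1$-Lipschitz in the $\ell_1$ norm of $y$. Let $K$ be the number of options. Draw $O(n^2K\delta^{-2}\ln(K/\delta))$ independent copies of $T$, and let $\widehat G$ be the sample average corresponding to $G$. Apply Hoeffding's inequality on a grid of mesh $\delta/(4K)$. With probability at least $0.9$, we get $|\widehat G-G|\le\delta$ throughout $\mathcal Y$. Assume that this event occurs.

Maximize $\sum_oq_oy_o$ over $y\in\mathcal Y$ subject to $\widehat G(y)\le5\delta$. This is a linear program. By (6), Lemma 2 and Lemma 1(i), its value $z$ is at least $(1-2\gamma)R(\delta)$. Its solution $y$ satisfies $G(y)\le6\delta$, and therefore
$$\mathbb P(\|Z(y)\|>1+\gamma)\le6\delta/\gamma. \tag{10}$$

*(ii) Rounding.* Draw $m$ independent selections. In each one, column $j$ independently receives option $o\in O_j$ with probability $y_o$. Let $\tilde x$ be the average of the $m$ corresponding decision vectors. Return
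$$x=\frac{\tilde x}{(1-3\gamma)\alpha}.$$

The revenue of $\tilde x$ has mean $z$ and variance at most $Wz/m\le2z^2/m$. The total hazard of the drawn options has mean at most $mH$ and variance at most $mH^2$. By Chebyshev's inequality, with probability at least $1-3/(m\gamma^2)$ the revenue of $\tilde x$ is at least $(1-\gamma)z$ and the total hazard is at most $(1+\gamma)mH$. In that case $q^{\mathsf T}x\ge R(\delta)/\alpha$.

*(iii) Risk.* Let $\widetilde Z$ be the average truncated load of the $m$ selections. If all drawn cap events hold, then $T\tilde x=\widetilde Z$.

Fix a realization of $T$ with $\|Z(y)\|\le1+\gamma$. Over the random selections, each coordinate of $m\widetilde Z$ is a sum of independent variables in $[0,1]$, with mean at most $m(1+\gamma)$. The Chernoff bound and (9) show that $\|\widetilde Z\|>(1-3\gamma)\alpha$ has probability at most
$$r\exp\bigl(-m\,h((1-4\gamma)\alpha)\bigr)\le\delta.$$
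Average over $T$ and apply Markov's inequality. With probability at least $0.9$, the drawn selections satisfy
$$\mathbb P_T\bigl(\|Z(y)\|\le1+\gamma,\ \|\widetilde Z\|>(1-3\gamma)\alpha\bigr)\le10\delta.$$
Adding the probability that a cap event fails and the bound (10), the risk of $x$ is at most
$$(1+\gamma)mH+6\delta/\gamma+10\delta\le(1-2\gamma)\beta\delta+(6/\gamma+10)\delta.$$
For large $\beta_0$, this is at most $\beta\delta$, and the overall success probability is at least $2/3$. $\square$

**Remark 1.** A row that involves only one variable is satisfied whenever the cap events hold. Such rows, including the individual inequalities $\xi_jx_j\le d_i$ of [16], can be left out of (7) and of the union bounds. They need not be counted in $r$ in Theorems 1 and 2.

## 5 Matching Lower Bounds

**Theorem 3.** Fix $\alpha_0>1$ and $\varepsilon\in(0,1)$. Let $\alpha=\alpha(r)\ge\alpha_0$, $\beta=\beta(r)\ge1$ and $\delta=\delta(r)\in(0,1/2]$ be rational and computable in time polynomial in $r$. Suppose that, for all large $r$,
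$$\beta h(\alpha)\le(1-\varepsilon)\ln r.$$
It is NP-hard to distinguish between the following cases:

(a) $R(\delta)\ge1$;

(b) every $0\le x\le\bar x$ with $\varphi(x)\ge(1-\delta)^\beta$ has $q^{\mathsf T}x<1/\alpha$.

This holds for instances with $T_{ij}=t_{ij}\xi_j$, where the $t_{ij}$ are nonnegative integers and each $\xi_j$ takes two positive values.

We reduce from *label cover*. An instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling can satisfy. We use the following theorem of Dinur and Steurer [6], which builds on [21].

> For every constant $c>0$, it is NP-hard to distinguish label cover instances with $|E|,|\Sigma|\le n_0$ and value $1$ from those with value at most $(\ln n_0)^{-c}$.

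We take $c=7$ and assume that $n_0$ is large.

### 5.1 Parameters and a Family of Tests

Put $C=\lceil25/\varepsilon\rceil$, $r=n_0^C$ and $\Lambda=(1-\varepsilon/2)\ln r$. For $b>0$, define $\psi(b)\in(0,1)$ by
$$b\,h(1/\psi(b))=\Lambda,$$
and let $\psi(0)=0$. By Lemma 4(ii), $\psi$ is increasing and concave.

Since $\Lambda\ge(1+\varepsilon/2)\beta h(\alpha)$, Lemma 4(i) gives a constant $\kappa>0$ with $\psi(\beta)\le1/((1+\kappa)\alpha)$. The tangent to $\psi$ at $\beta$ provides $A_0,A_1\ge0$ such that
$$\psi(b)\le A_0+A_1b\quad(b\ge0),\qquad A_0+A_1\beta\le\frac1{(1+\kappa)\alpha}. \tag{11}$$
Fix a rational constant $0<\gamma\le\min\{1/12,\varepsilon/4\}$ for which
$$(1+4\gamma)(1+2\gamma)\Bigl(\frac1{1+\kappa}+\gamma\Bigr)+3\gamma<1. \tag{12}$$
Set
$$D=\lceil2\alpha/\gamma^2\rceil+1,\qquad\ell_0=\lceil\beta D/\gamma\rceil,\qquad N=\lceil\ell_0/\gamma\rceil.$$
By Lemma 4(i), $\alpha\beta=O(\ln r)$ and $N\ln(4D)=O(\ln r)$.

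A *target* is a pair $(\iota,w)$ with $\iota\in[D]^N$, $w\in\mathbb Z_+^N$ and $1\le\|w\|_1\le N$. A *test* is a vector $g\in[D]^N$. Its *score* on the target is the sum of $w_z$ over the indices $z$ with $g_z=\iota_z$. A uniformly random test has mean score $\|w\|_1/D$. The following lemma, proved in Appendix B, gives a small family in which every target has a test scoring well above this mean.

**Lemma 5.** A family $\mathcal G$ of at most $n_0^{C-5}$ tests can be constructed in time polynomial in $n_0$ with the following property. For every target with $\ell$ nonzero weights, some $g\in\mathcal G$ has score at least
$$\frac{(1-\gamma)\|w\|_1}{D\,(\psi(\ell/D)+\gamma/\alpha)}.$$

We also use a universal family $\mathcal H$ of at most $4n_0^2$ maps $\chi:\Sigma\to[N]$. A random member sends any two distinct labels to the same index with probability at most $1/N$ [3].

### 5.2 The Instance

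There is a variable $x_{ua}\in[0,1]$ for every $u\in U$ and $a\in\Sigma$. Its revenue coefficient is $\mu_u=\deg(u)/|E|$. Put $M=\lceil n_0\alpha/\gamma\rceil$. By bisection, find a rational $\theta\in(0,1)$ with
$$1-\delta\le\theta^{|E|}\le(1-\delta)^{1/(1+\gamma)}.$$
The independent factor $\xi_{ua}$ equals $1$ with probability $\theta^{\deg(u)}$, and equals $M$ otherwise.

For $v\in V$, number its incident edges by the residues modulo $\deg(v)$. Each pair of residues $(s,s')$ defines a *tuple* $\tau=(e_1,\dots,e_D)$, where $e_i=(u_i,v)$ is the edge numbered $s+is'$. There are at most $n_0^2$ tuples. The rows of the chance constraint are
$$\sum_{a\in\Sigma}\xi_{ua}x_{ua}\le1,\qquad u\in U, \tag{13}$$
$$\sum_{i=1}^D\ \sum_{a:\ g_{\chi(\pi_{e_i}(a))}=i}\xi_{u_ia}x_{u_ia}\le1,\qquad\tau\text{ a tuple},\ \chi\in\mathcal H,\ g\in\mathcal G. \tag{14}$$
There are at most $n_0+4n_0^{C-1}\le r$ rows. We add zero rows to reach exactly $r$.

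### 5.3 Proof of Theorem 3

*Proof.* *(i) Value one implies (a).* Take a labeling that satisfies every edge. Set $x_{ua}=1$ if $a$ is the label of $u$, and $x_{ua}=0$ otherwise. The revenue is $1$. With probability $\theta^{|E|}\ge1-\delta$, all selected factors equal $1$, and then (13) holds. In a tuple at $v$, all selected labels project to the label $b$ of $v$. Only the index $i=g_{\chi(b)}$ contributes to (14), so these rows hold as well.

For the rest of the proof, suppose that the value is at most $(\ln n_0)^{-7}$, and let $\varphi(x)\ge(1-\delta)^\beta$.

*(ii) Reliability forces short lists.* Since $\varphi(x)>0$ and all factors are at least $1$, the point $x$ satisfies (13)–(14) with every factor replaced by $1$. Define the list $S_u=\{a:x_{ua}>1/M\}$. Row (13) fails unless $\xi_{ua}=1$ for every $a\in S_u$. The choice of $\theta$ therefore gives
$$\sum_u\mu_u|S_u|\le(1+\gamma)\beta. \tag{15}$$
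The variables outside the lists contribute at most $\gamma/\alpha$ to the revenue.

Now empty every list longer than $\ell_1=2\alpha\beta/\gamma$. By (13) and (15), the variables removed in this step contribute at most $\gamma/\alpha$. Writing $X_u=\sum_{a\in S_u}x_{ua}\le1$ for the remaining lists, we have
$$q^{\mathsf T}x\le2\gamma/\alpha+\sum_u\mu_uX_u. \tag{16}$$

*(iii) Most tuples have disjoint projections.* Choose $v$ with probability proportional to its degree, and choose $(s,s')$ uniformly. Each $e_i$ is then a uniform edge. Call the tuple *good* if the sets $\pi_{e_i}(S_{u_i})$, $i\in[D]$, are pairwise disjoint.

Let $\rho$ be the probability that the projected lists of two independent uniform edges at this random $v$ intersect. Label each $u$ uniformly from $S_u$. Label each $v$ by choosing a uniform incident edge and projecting a fresh uniform label from its list. Empty lists are handled arbitrarily. This labeling satisfies an expected fraction of at least $\rho/\ell_1^2$ of the edges. Hence $\rho\le\ell_1^2(\ln n_0)^{-7}$.

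Given $v$ and $i\ne i'$, the pair $(e_i,e_{i'})$ takes any specified value with probability at most
$$\gcd(|i-i'|,\deg v)/(\deg v)^2\le D/(\deg v)^2.$$
A tuple therefore fails to be good with probability at most $D^3\ell_1^2(\ln n_0)^{-7}$. Each of $\alpha$, $D$ and $\ell_1$ is $O(\ln n_0)$, so this probability is at most $\gamma/\alpha$ for large $n_0$.

*(iv) A bound for each good tuple.* Fix a good tuple. Every label $b\in\bigcup_i\pi_{e_i}(S_{u_i})$ belongs to a unique index $i(b)$. Give it the weight
$$x(b)=\sum_{a\in S_{u_i}:\ \pi_{e_i}(a)=b}x_{u_ia},\qquad i=i(b).$$
Let $\ell$ be the number of these labels. Then $\ell\le\sum_i|S_{u_i}|$, and the total weight is $X=\sum_iX_{u_i}$. We may assume that $X>0$.

First suppose that $\ell\le\ell_0$. Under a random $\chi\in\mathcal H$, each label collides with another with probability at most $\ell/N\le\gamma$. For some $\chi$, the labels without collisions thus carry weight at least $(1-\gamma)X$. For those labels, set
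$$\iota_{\chi(b)}=i(b),\qquad w_{\chi(b)}=\lfloor Nx(b)/X\rfloor.$$
Set the other entries of $w$ to zero, and choose the other entries of $\iota$ arbitrarily. This target has at most $\ell$ nonzero weights, and $\|w\|_1\ge(1-\gamma)N-\ell_0\ge(1-2\gamma)N$.

With all factors equal to $1$, the left side of (14) is at least $X/N$ times the score of $g$. Lemma 5 and (11) give
$$\frac XD\le(1+4\gamma)\Bigl(A_0+\frac\gamma\alpha+A_1\frac\ell D\Bigr).$$
If $\ell>\ell_0$, apply the same argument to the $\ell_0$ heaviest labels, whose weight is at least $X\ell_0/\ell$. In both cases,
$$\frac XD\le(1+4\gamma)\left[\Bigl(A_0+\frac\gamma\alpha\Bigr)\Bigl(1+\frac\ell{\ell_0}\Bigr)+A_1\frac\ell D\right]. \tag{17}$$

*(v) Averaging.* For every tuple, put $X=\sum_iX_{u_i}$. Then $X/D\le1$, and the mean of $X/D$ is $\sum_u\mu_uX_u$. By (15), the mean of $\sum_i|S_{u_i}|$ is at most $(1+\gamma)\beta D\le2\gamma\ell_0$. Use (17) on the good tuples and the bound $X/D\le1$ on the others. With (11), this gives
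$$\sum_u\mu_uX_u\le\frac1\alpha\left[(1+4\gamma)(1+2\gamma)\Bigl(\frac1{1+\kappa}+\gamma\Bigr)+\gamma\right].$$
Combining this with (16) and (12) yields $q^{\mathsf T}x<1/\alpha$, which is (b). $\square$

### 5.4 Consequences

**Corollary 1.** Fix a rational $\underline p\in[1/2,1)$ and $\varepsilon\in(0,1)$. For nonnegative nondecreasing $\eta$, problem **MOPCP** can be approximated in polynomial time within $(1+o(1))\ln r/\ln\ln r$. Approximating it within $(1-\varepsilon)\ln r/\ln\ln r$ is NP-hard, even when $\eta(p)=ap$ with $a>0$.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, apply Theorem 3 with $\beta=1$, $\delta=1-\underline p$, and a rational $\alpha=(1-\varepsilon/2+o(1))\ln r/\ln\ln r$. Its hypothesis holds with $\varepsilon/3$ in place of $\varepsilon$, because $h(\alpha)\le\alpha\ln\alpha$. Taking $a=1/r$ gives a gap between objective values $1$ and $1/\alpha+1/r$. $\square$

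**Corollary 2.** Fix a rational $\alpha>1$ and $\varepsilon\in(0,1)$. Let $\delta=\delta(r)$ be rational and computable in time polynomial in $r$, with $\delta=r^{-o(1)}$ and $\delta\ln r\to0$. For large $r$, revenue $R(\delta)/\alpha$ can be obtained in randomized polynomial time at risk at most
$$(1+\varepsilon)\,\frac{\ln r}{\alpha\ln\alpha-\alpha+1}\;\delta.$$
Replacing $1+\varepsilon$ by $1-\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* The first claim follows from Theorem 2, since $\ln(r/\delta)=(1+o(1))\ln r$. For the second, observe that
$$1-\beta\delta\ge(1-\delta)^{\beta/(1-\beta\delta)}.$$
Here $\beta\delta\to0$. Theorem 3 therefore applies with $\varepsilon/2$ and a rational risk factor slightly larger than $\beta/(1-\beta\delta)$. $\square$

## 6 Conclusions and Future Research

For packing problems with independent nonnegative columns and reliability at least $1/2$, the approximation threshold of **MOPCP** is $\ln r/\ln\ln r$, with leading constant one. In the range of Corollary 2, the risk factor needed to retain a fraction $1/\alpha$ of the revenue is asymptotically $\ln r/h(\alpha)$. Cut points explain both results. The right cut points leave a convex problem that loses only a constant factor, while the choice of cut points accounts for the growth with $r$.

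The guarantees are asymptotic, and we have not tuned or tested the algorithms. They do not cover the dependent factors, signed returns or general side constraints allowed in [16]. Within our model, we have not determined the leading constant for a fixed $\beta>1$. It is also open whether Theorem 2 can be freed from the term $\ln(1/\delta)$ and from its polynomial dependence on $1/\delta$.

## APPENDIX

## A Proof of Lemma 4

The function $h$ is the exponent in the Chernoff bound [7]. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $\alpha\mu$ with probability at most $e^{-\mu h(\alpha)}$, for $\alpha\ge1$.

*Proof.* (i) The derivative of $\ln h(\alpha)$ with respect to $\ln\alpha$ is $\alpha\ln\alpha/h(\alpha)$. This function is continuous on $[\alpha_0,\infty)$ and tends to $1$, so it is bounded. Both claims follow.

(ii) Put $t=\ln(1/y)$ and $g=t-1+y>0$. The function in question is $B(y)=y/g$. It tends to $0$ as $y\to0$ and to $\infty$ as $y\to1$. Differentiation gives
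$$B'(y)=\frac{t}{g^2}>0,\qquad B''(y)=\frac{2t(1-y)-g}{yg^3}.$$
The inequality $t\le1/y-1$ gives $g\le t(1-y)$. Hence $B''>0$. $\square$

## B Proof of Lemma 5

*Proof.* *(i) Construction.* There are at most $(4D)^N$ targets and exactly $D^N$ tests. Both numbers are polynomial in $n_0$. Define the *level* of a target as the largest integer that its score reaches for at least a fraction $n_0^{6-C}$ of all tests.

Following the greedy covering rule [12], repeatedly add to $\mathcal G$ the test that reaches the level of the most targets not yet covered. By averaging, each step covers at least a fraction $n_0^{6-C}$ of the remaining targets. The process ends after at most
$$1+n_0^{C-6}N\ln(4D)\le n_0^{C-5}$$
steps. It remains to bound the level of each target from below.

*(ii) Change of measure.* We use the standard tilting argument for large deviations [9]. Fix a target with $\ell$ nonzero weights, and put
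$$f=\min\{1/\psi(\ell/D),\ \alpha/\gamma\},\qquad y=f/D.$$
Then $1\le f\le\gamma(D-1)/2$ and $(\ell/D)h(f)\le\Lambda$.

Call an index $z$ with $w_z>0$ a *hit* if $g_z=\iota_z$. Under the uniform distribution $\mathbb P$ on tests, hits occur independently with probability $1/D$. Let $\mathbb Q$ be the distribution under which they occur independently with probability $y$.

Under $\mathbb Q$, the score has mean $y\|w\|_1$ and never exceeds $\|w\|_1$. It is therefore at least $(1-\gamma)y\|w\|_1$ with probability at least $\gamma y$. By Chebyshev's inequality, the number of hits exceeds $y\ell+\sqrt{2\ell/\gamma}$ with probability at most $\gamma y/2$. So the event $\mathcal E$ on which
$$\text{score}\ge(1-\gamma)y\|w\|_1\qquad\text{and}\qquad\text{number of hits}\le y\ell+\sqrt{2\ell/\gamma}$$
has $\mathbb Q(\mathcal E)\ge\gamma/(2D)$.

For a pattern with $m$ hits, the ratio of its $\mathbb P$-probability to its $\mathbb Q$-probability is $e^{-\ell I}\varrho^{-(m-y\ell)}$, where
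$$\varrho=\frac{f(D-1)}{D-f}\in[1,D],\qquad I=\frac{h(f)}D+\Bigl(1-\frac1D\Bigr)h\Bigl(\frac{D-f}{D-1}\Bigr).$$
We have $h(z)\le(z-1)^2$ for $z>0$, and $h(f)\ge(f-1)^2/(2f)$ for $f\ge1$. Thus
$$DI\le h(f)+\frac{(f-1)^2}{D-1}\le(1+\gamma)h(f).$$
It follows that $\ell I\le(1+\gamma)\Lambda\le(1-\varepsilon/4)\ln r$. Since $N$ and $D$ are $O(\ln r)$,
$$\mathbb P(\mathcal E)\ge\frac\gamma{2D}\;r^{-(1-\varepsilon/4)}\,D^{-\sqrt{2N/\gamma}}=r^{-1+\varepsilon/4-o(1)}.$$
As $6/C<\varepsilon/4$, this is at least $r^{-1+6/C}=n_0^{6-C}$ for large $n_0$. The level of the target is therefore at least $(1-\gamma)f\|w\|_1/D$. The lemma follows from $1/f\le\psi(\ell/D)+\gamma/\alpha$. $\square$
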